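# One Random Subspace For Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The span of $P$ independent Brownian motions adapts, with high probability, to any design that is fixed in advance. We ask whether one draw adapts to all designs at once, including those built after seeing it. We answer this question for every Gaussian process whose kernel space is a Sobolev space on a cube. The worst-case price of letting the design depend on the draw is a factor $\exp(\Theta(\Gamma/P))$, where $\Gamma$ is the information gain of the design. Consequently, the number of features needed is of the order of the logarithmic mean of the effective dimension and the information gain. A single sequence of sample paths also reproduces every regular rate of decay of the Kolmogorov widths, for all measures simultaneously and without logarithmic loss. We derive excess risk bounds for designs that depend on the features.

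**Keywords:** regression, random features, Kolmogorov widths, information gain, adaptive design

## 1. Introduction

Suppose that we observe $y_i=f^\star(x_i)+\eta_i$ at points $x_1,\dots,x_N$ of $\mathcal X=[0,1]^d$. The target $f^\star$ belongs to a Hilbert space $(\mathcal K,\|\cdot\|)$ that equals the Sobolev space $H^{\nu+d/2}(\mathcal X)$, for some $\nu>0$, up to equivalence of norms. A *design* is a finite positive Borel measure $\mu$ on $\mathcal X$, such as $\mu_N=\frac1N\sum_i\delta_{x_i}$. We write $\|f\|_\mu$ for the norm of $L_2(\mu)$, $\|f\|_E$ for the supremum of $|f|$ on a set $E$, and $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ depend only on $\mathcal K$ and may change from line to line.

**Random features.** Let $(\varphi_i)$ be an orthonormal basis of $\mathcal K$ and let $W=\sum_i\xi_i\varphi_i$, with i.i.d. standard Gaussian $\xi_i$. The series converges uniformly almost surely. Maillard and Munos (2012) perform least squares in
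$$\mathcal G_P=\operatorname{span}(\psi_1,\dots,\psi_P),$$
where the $\psi_p$ are independent copies of $W$. We omit their normalization by $P^{-1/2}$. Our setting includes Brownian motion with an independent Gaussian starting value ($d=1$, $\nu=1/2$), scrambled wavelets built on a sufficiently regular wavelet basis of the cube, and all Matérn processes.

The approximation error of a space $V$ on a design $\mu$ is
$$\mathcal E(V,\mu)=\sup_{\|f\|\le1}\ \inf_{g\in V}\|f-g\|_\mu^2 .$$
Let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of the operator $\Sigma_\mu$ on $\mathcal K$ defined by $\langle f,\Sigma_\mu f\rangle=\|f\|_\mu^2$. The smallest error of a $P$-dimensional space is the squared Kolmogorov width $\lambda_{P+1}(\mu)$. It is attained by eigenfunctions, which depend on $\mu$. The *effective dimension* and the *information gain* (Srinivas et al., 2010, up to a factor 2) are
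$$D_\mu(\lambda)=\sum_j\frac{\lambda_j(\mu)}{\lambda_j(\mu)+\lambda}\ \le\ \Gamma_\mu(\lambda)=\sum_j\log\Big(1+\frac{\lambda_j(\mu)}{\lambda}\Big).$$

**Motivation.** In their Section 5.2, Maillard and Munos show that forty Brownian motions resolve a narrow spot of data that forty hat functions miss. Results on Gaussian sketching quantify this adaptivity (Halko et al., 2011; Cohen et al., 2016). For each fixed pair $(\mu,\lambda)$, with high probability,
$$P\ge C\,(1+D_\mu(\lambda))\quad\Longrightarrow\quad\mathcal E(\mathcal G_P,\mu)\le\lambda. \tag{1}$$

The good event in (1) depends on the design. Brownian paths have exceptional places at small scales, and a design may concentrate there. *Is one draw good for all designs, or does every draw have blind spots?* The question arises whenever the features are drawn first and then used to decide where to collect data, as in active learning or policy iteration.

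**Outline of the paper.** Section 2 states the answer. Section 3 develops the tools, chiefly a reduction of all designs to a small family of weighted trees. Section 4 gives the consequences for approximation and regression, and Section 5 discusses earlier work. The proofs are in Appendix A.

## 2. Summary Of The Main Results

**Theorem 1 (All designs at once)** *For every $P\ge1$, the following holds on an event of probability at least $1-e^{-P}$. For all designs $\mu$ and all $\lambda>0$ such that $P\ge C(1+D_\mu(\lambda))$,*
$$\mathcal E(\mathcal G_P,\mu)\le C\lambda\,\frac{1+D_\mu(\lambda)}{P}\,\exp\Big(\frac{C\,\Gamma_\mu(\lambda)}{P}\Big).$$

**Theorem 2 (Blind spots)** *Put $\kappa=1$ if $\nu$ is not an integer, and $\kappa=3$ otherwise. Let $1\le k\le P\le n$ be integers. With probability at least $1-2e^{-P}$, there exist a finitely supported probability measure $\mu$ and $\lambda>0$ such that*
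$$D_\mu(\lambda)\le Ck,\qquad \Gamma_\mu(\lambda)\le Cn,\qquad \mathcal E(\mathcal G_P,\mu)\ge c\lambda\Big(\frac kP\Big)^{\kappa}\exp\Big(\frac nP\Big).$$

**Example:** Take Brownian features, and let $\mu$ be a probability measure on an interval of length $h$. Then $\lambda_1(\mu)\le C$ and $\lambda_j(\mu)\le Ch/j^2$ for $j\ge2$. Choose for $\lambda$ a large multiple of $h/P^2$, so that $\Gamma_\mu(\lambda)\le\log(1/h)+CP$. For $P\ge C$, Theorem 1 gives
$$\mathcal E(\mathcal G_P,\mu)\le C\,h^{1-C/P}P^{-2}.$$
One draw thus resolves all spots of width $h\ge e^{-P}$, wherever they lie, with error $O(h/P^2)$. This is the order of the best space tailored to the uniform measure on the spot.

### 2.1 Comments

- When $\nu$ is not an integer, the two theorems match up to the values of the constants. For integer $\nu$, only the power of $k/P$ differs.
- For every $\nu$, the number of features needed for error $\lambda$ is of the order of the logarithmic mean $(\Gamma-D)/\log(\Gamma/D)$, in the worst case over designs with these parameters (Corollary 8).
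- Nothing is assumed about the design. Neither the number of points nor their separation enters the bound.

**Idea of the proof.** A union bound over the positions of $D$ relevant points would cost a logarithm per point. We instead describe a design by a dyadic tree with about $D$ leaves and $\Gamma$ nodes. There are only $e^{O(\Gamma)}$ such descriptions. For each of them, the error exceeds its typical size by a large factor $t$ with probability about $t^{-cP}$. These two quantities balance at $t=e^{O(\Gamma/P)}$.

## 3. Gaussian Objects And Dyadic Trees

### 3.1 Reminder of Standard Tools

We identify a finite signed measure $\theta$ with the element of $\mathcal K$ that represents $f\mapsto\theta(f)=\int f\,d\theta$. Then $\theta(W)\sim\mathcal N(0,\|\theta\|^2)$. Put
$$A\theta=(\theta(\psi_p))_{p\le P},\qquad w(U)=\mathbb E\sup_{\theta\in U}|\theta(W)| .$$
All the sets $U$ below are bounded in total variation. Such sets are weak\* separable and metrizable, and $\theta(W)$ and $\|\theta\|$ are weak\* continuous on them. The following finite-dimensional results therefore apply.

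- $(G_1)$ The set $U$ is covered by $\exp(Cw(U)^2/\epsilon^2)$ balls of radius $\epsilon$ (Sudakov's inequality; see Vershynin, 2018).
- $(G_2)$ With probability at least $1-2e^{-t^2}$ (Liaw et al., 2017),
$$\sup_{\theta\in U}\big||A\theta|-\sqrt P\|\theta\|\big|\le C\big(w(U)+t\sup\nolimits_{\theta\in U}\|\theta\|\big).$$
- $(G_3)$ The least singular value of an $M\times P$ standard Gaussian matrix, $M\ge P$, is at least $\sqrt M-\sqrt P-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

We also use two spectral facts. First, $\Gamma_\mu(\lambda)=\int_\lambda^\infty D_\mu(t)\,dt/t$, and both $D_\mu$ and $\Gamma_\mu$ are subadditive in $\mu$. Second, suppose that $\mathcal K_0\subset\mathcal K$ has codimension at most $J$ and that $|f(x)|\le\sigma(x)\|f\|$ on $\mathcal K_0$. The compression of $\Sigma_\mu$ to $\mathcal K_0$ then has trace at most $\int\sigma^2d\mu$, so
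$$\sum_{j>J}\lambda_j(\mu)\le\int\sigma^2d\mu,\qquad D_\mu(t)\le J+\frac1t\int\sigma^2d\mu. \tag{2}$$

Dyadic cubes are taken so that each generation partitions $\mathcal X$. A cube $Q$ has side $\ell_Q$, and $Q^*$ is the set of points of $\mathcal X$ within distance $8\ell_Q$ of $Q$. Distances and open balls $B(x,r)$ refer to $|\cdot|_\infty$. Let $q=\lfloor\nu\rfloor$, and let $\pi_Qf$ be the projection of $f$ in $L_2(Q,dx)$ onto the polynomials of degree at most $q$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $[-1,1]^d$ and supported in $(-2,2)^d$, and put $\chi_{z,r}=\chi((\cdot-z)/r)$. The next lemma is classical.

**Lemma 3**

*(a) For every dyadic cube $Q$, $\|f-\pi_Qf\|_{Q^*}\le C\ell_Q^\nu\|f\|$.*

*(b) If the balls $B(z_i,2r_i)\subset\mathbb R^d$ are disjoint and $r_i\le1$, then $\|\sum_i\alpha_ir_i^\nu\chi_{z_i,r_i}\|\le C|\alpha|$.*

*(c) Let $d_0>0$, and let the compact set $E$ meet at most $\Lambda2^{id_0}$ cubes of each generation $i$. Every design supported on $E$ satisfies $\lambda_j(\mu)\le C_{\Lambda,d_0}\,\mu(E)\,j^{-1-2\nu/d_0}$.*

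### 3.2 Describing a Design by a Tree

A *tree* is a finite nonempty set of dyadic cubes that contains the ancestors of each of its members.

**Definition 4 (Models)** *Let $1\le k\le n$ be integers. A model $\mathsf M$ of type $(k,n)$ is a tree $T$ with at most $k$ leaves and at most $n$ nodes, together with weights $b_Q\in\{0,k/n,2k/n,\dots\}$ such that $\sum_{Q\in T}b_Q\le2k$. We put*
$$\|f\|_{\mathsf M}^2=\sum_{Q\in T}b_Q\,\ell_Q^{-2\nu}\|f\|_{Q^*}^2,\qquad \Theta_{\mathsf M}=\{\theta:\ |\theta(f)|\le\|f\|_{\mathsf M}\text{ for all continuous }f\}.$$

**Lemma 5** *There are at most $e^{Cn}$ models of type $(k,n)$. If $k\ge C(1+D_\mu(1))$ and $n\ge C(1+\Gamma_\mu(1))$, one of them satisfies $\|f\|_\mu\le\|f\|_{\mathsf M}$ for all continuous $f$.*

### 3.3 Two Lemmas for Gaussian Objects

Let $\mathcal K_0$ be the common kernel of finitely many signed measures, and let $\Pi$ be the orthogonal projection onto it. An orthonormal basis $(e_l)$ of $\mathcal K_0^\perp$ consists of signed measures, so we may write
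$$W=H+Z,\qquad H=\sum_le_l(W)\,e_l .$$
Here $\mathbb E\|H\|^2=\operatorname{codim}\mathcal K_0$, the process $Z$ is continuous, and $\theta(Z)=(\Pi\theta)(W)$.

**Lemma 6** *Let $T$ be a tree with at most $k$ leaves and at most $n$ nodes. Let $m\ge1$ be an integer and put $a_m=\sum_{0\le i<m}2^{-i(\nu-q)}\le m$. There is such a subspace $\mathcal K_0$, of codimension at most $C(k+n/m)$, such that for all $Q\in T$ and $f\in\mathcal K_0$,*
$$\|f\|_{Q^*}\le Ca_m\ell_Q^\nu\|f\|,\qquad \mathbb E\|Z\|_{Q^*}^2\le Cm^2\ell_Q^{2\nu}.$$
*In particular, $w(\Pi\Theta_{\mathsf M})\le\mathbb E\|Z\|_{\mathsf M}\le Cm\sqrt k$ for every model of type $(k,n)$ on $T$.*

The union bound will need failure probabilities far below $e^{-P}$. The next lemma provides them.

**Lemma 7** *Let $\epsilon\in(0,1]$ and suppose that $\|\theta\|=1$ on $U$, that $\operatorname{codim}\mathcal K_0\le P/4$, and that $w(\Pi U)\le\epsilon\sqrt P$. Outside an event of probability at most $(C\epsilon)^{P/4}$, no $\theta\in U$ satisfies $A\theta=0$.*

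## 4. Regression With A Single Random Subspace

### 4.1 Approximation Power of One Draw

Let $L(a,b)=(b-a)/\log(b/a)$ be the logarithmic mean, with $L(a,a)=a$.

**Corollary 8 (Number of features)** *Let $C\le a\le b$. Consider the property that $\mathcal E(\mathcal G_P,\mu)\le\lambda$ for all $(\mu,\lambda)$ with $D_\mu(\lambda)\le a$ and $\Gamma_\mu(\lambda)\le b$.*

- *If $P\ge CL(a,b)$, it holds with probability at least $1-e^{-P}$.*
- *If $P\le L(a,b)/C$, it fails with probability at least $1-2e^{-P}$.*

Call $\phi:(0,\infty)\to(0,\infty)$ a *regular rate of order $b>1$* if $u\mapsto\log\phi(e^u)$ is concave with slope at most $-b$. Examples are $\phi(t)=\Lambda t^{-b}\exp(-at^\gamma)$, with $a\ge0$ and $\Lambda,\gamma>0$.

**Corollary 9 (A universal basis)** *On the event of Theorem 1, the following hold.*

*(a) If $P\ge C_b$, then for every design $\mu$ and every regular rate $\phi$ of order $b$,*
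$$\lambda_j(\mu)\le\phi(j)\ \text{ for all } j\quad\Longrightarrow\quad\mathcal E(\mathcal G_P,\mu)\le\phi(P/C_b).$$

*(b) For every set $E$ as in Lemma 3(c),*
$$\sup_{\|f\|\le1}\ \inf_{g\in\mathcal G_P}\|f-g\|_E\le C_{\Lambda,d_0}\,P^{-1/2-\nu/d_0}.$$

By the Borel–Cantelli lemma, almost every sequence $\psi_1,\psi_2,\dots$ has these properties for all large $P$. This one sequence matches every regular rate attained by the eigenbasis of any measure, up to a constant factor in the dimension.

Blind spots are not peculiar to Gaussian features. The next result shows that no fixed space satisfies (1) for all designs.

**Proposition 10** *Suppose that $\nu$ is not an integer. For every finite-dimensional space $V$ of continuous functions,*
$$\sup\{\mathcal E(V,\mu)/\lambda:\ D_\mu(\lambda)\le C\}=\infty .$$

### 4.2 Kernel Matrices

For points $x_1,\dots,x_N$, put $K_{ij}=\mathbb E\,W(x_i)W(x_j)$ and $\widehat K_{ij}=\frac1P\sum_p\psi_p(x_i)\psi_p(x_j)$. Approximating these matrices is more demanding than approximating functions, and the threshold becomes the information gain itself.

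**Theorem 11** *Let $\varepsilon\in(0,1)$. With probability at least $1-2e^{-c\varepsilon^2P}$,*
$$(1-\varepsilon)(K+\lambda I)\preceq\widehat K+\lambda I\preceq(1+\varepsilon)(K+\lambda I) \tag{3}$$
*for all $N$, all points and all $\lambda>0$ such that $\varepsilon^2P\ge C(1+\log\det(I+K/\lambda))$.*

*Conversely, with probability at least $1-e^{-P}$, there are $N\le2q+4$ points and $\lambda>0$ such that $\log\det(I+K/\lambda)\le CP$ and (3) fails for $\varepsilon=1/2$.*

### 4.3 Excess Risk

**Corollary 12** *(a) Let the points depend arbitrarily on the features. Suppose that, given both, the noise variables are centered and uncorrelated, with variances at most $\sigma^2$. On the event of Theorem 1, if $P\ge C_b$ and $\lambda_j(\mu_N)\le\phi(j)$ for all $j$, where $\phi$ is a regular rate of order $b$, the least squares estimate in $\mathcal G_P$ satisfies*
$$\mathbb E_\eta\|\widehat g-f^\star\|_{\mu_N}^2\le\|f^\star\|^2\phi(P/C_b)+\sigma^2P/N .$$

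*(b) Let $x_i$ depend on the features and on the earlier observations, and let $\eta_i$ be conditionally $\sigma$-sub-Gaussian. Fix $\lambda>0$ and $\delta\in(0,1)$. Let $\widehat g$ minimize $\sum_i(y_i-g(x_i))^2+\lambda|\beta|^2$ over $g=P^{-1/2}\sum_p\beta_p\psi_p$. With probability at least $1-\delta-2e^{-cP}$, for all $N$ such that $P\ge C(1+\log\det(I+K/\lambda))$,*
$$\|\widehat g-f^\star\|_{\mu_N}^2\le\frac{4\lambda\|f^\star\|^2+2\sigma^2(P+2\log(1/\delta))}{N}.$$

For Brownian features, Lemma 3(c) allows $\phi(t)=Ct^{-2}$ on every design. Part (a) then gives the rate $N^{-2/3}$ with $P\asymp N^{1/3}$. Maillard and Munos obtain $N^{-1/2}\log N$ with $P\asymp N^{1/2}$, for a design independent of the features.

## 5. Discussion

### 5.1 Bounds for One Design

For a fixed design, Gaussian subspaces are well understood (Halko et al., 2011; Cohen et al., 2016; Hinrichs et al., 2021). Sampled features reach the effective dimension up to a logarithm when their distribution is adapted to the design (Bach, 2017; Avron et al., 2017). Calandriello et al. (2019) handle sequential designs by redrawing a dictionary as the data arrive. None of these results gives one space that serves every design.

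### 5.2 Bounds for All Designs

The earlier results of this kind that we know use the uniform norm. Rahimi and Recht (2007) approximate the kernel entrywise, with accuracy of order $P^{-1/2}$ up to logarithms. Radji and Maillard (2026) use this to estimate information gain in reinforcement learning. Kashin (1977) uses random subspaces to find the widths of Sobolev balls in the uniform norm, and the case $E=\mathcal X$ of Corollary 9(b) recovers that classical order. Such bounds do not improve on an easy design.

Rates that depend on the measure go back to Birman and Solomyak (1967); see Kesseböhmer and Niemann (2021) and Kesseböhmer and Wiegmann (2023). Their approximating spaces are built from the measure. Corollary 9 attains the measure-dependent rates with spaces that are not.

### 5.3 Origin of the Tools

Counting trees to save a logarithm is the idea behind tree encoding (Cohen et al., 2001) and model-based compressed sensing (Baraniuk et al., 2010). The proof of Lemma 5 borrows four devices:

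- a critical radius, as for Schrödinger operators (Shen, 1995);
- the variational form of leverage scores (Pauwels et al., 2018);
- the greedy choice of centers of Mettu and Plaxton (2003);
- an integral that amortizes the size of a mesh (Miller et al., 2008).

The lower bounds use the pigeonhole argument familiar from Siegel's lemma.

### 5.4 Limitations

The constants depend on $d$ and $\nu$, and the risk bounds concern the observed design. The Brownian sheet, whose kernel space has mixed smoothness, is not covered. We do not determine the right power of $k/P$ for integer $\nu$, nor whether a non-Gaussian space can have a milder dependence on $\Gamma$.

## Appendix A. Technical Details

Replacing $(\mu,\lambda)$ by $(\mu/\lambda,1)$ preserves $D$, $\Gamma$ and $\mathcal E/\lambda$. We use this normalization in the proofs of Theorems 1 and 2 and of Proposition 10.

### A.1 Proof of Lemma 3

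(a) Extend $f$ to $\mathbb R^d$ and split its Fourier transform at frequency $1/\ell_Q$. By Cauchy–Schwarz, the high-frequency part is bounded by $C\ell_Q^\nu\|f\|$, and the derivatives of order $q+1$ of the low-frequency part are bounded by $C\ell_Q^{\nu-q-1}\|f\|$. A Taylor polynomial $p$ of the latter part thus satisfies $\|f-p\|_{Q^*}\le C\ell_Q^\nu\|f\|$. Conclude with $\pi_Qp=p$ and $\|\pi_Qg\|_{Q^*}\le C\|g\|_Q$.

(b) For integers $s\ge0$, disjointness of the supports gives $\|\sum_i\alpha_i\chi_{z_i,r_i}\|_{H^s(\mathbb R^d)}^2\le C\sum_i\alpha_i^2r_i^{d-2s}$. Interpolation extends this to $s=\nu+d/2$.

(c) Apply (2) to the subspace on which $\pi_Qf=0$ for all cubes $Q$ of generation $i$ that meet $E$. By (a), the eigenvalues of index above $C\Lambda2^{id_0}$ sum to at most $C2^{-2i\nu}\mu(E)$. Also $\lambda_1(\mu)\le C\mu(E)$. Monotonicity of the eigenvalues gives the claim. ∎

### A.2 Proof of Lemma 5

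A tree is encoded by $2^dn$ bits, which list the children of each node in breadth-first order. There are at most $\binom{3n}{n}$ choices of weights. This proves the count.

*Step 1. The critical radius.* For $t\ge1$, put
$$r_t(x)=\max\{r\in(0,1]:\ r^{2\nu}\mu(B(x,r))\le t\}.$$
The maximum exists because the balls are open. The function $r_t$ is bounded away from zero. It is 1-Lipschitz, since $B(y,r-|x-y|_\infty)\subset B(x,r)$. Halving a radius shows that $r_{4^\nu t}\le2r_t$.

Let $f=\chi_{x,r_1(x)/2}$. By the definition of $r_1$ and Lemma 3(b), $\|f\|_\mu^2+\|f\|^2\le Cr_1(x)^{-2\nu}$. By Cauchy–Schwarz,
$$1=f(x)^2\le\langle\delta_x,(\Sigma_\mu+I)^{-1}\delta_x\rangle\,\big(\|f\|_\mu^2+\|f\|^2\big).$$
The first factor has $\mu$-integral $D_\mu(1)$. Hence
$$\int r_1^{2\nu}\,d\mu\le CD_\mu(1). \tag{4}$$

*Step 2. Centers.* Choose $z_1,z_2,\dots$ successively, where $z_i$ minimizes $r_t$ on the compact set
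$$\{x\in\mathcal X:\ |x-z_l|_\infty\ge4r_t(x)\text{ for all }l<i\}.$$
Stop when this set is empty, and call $S_t$ the resulting finite set of centers. The radii $r_t(z_i)$ are nondecreasing, so the balls $B(z,2r_t(z))$, $z\in S_t$, are disjoint. Considering the step at which a point $x$ is excluded, we find $z\in S_t$ with
$$r_t(z)\le r_t(x),\qquad |x-z|_\infty<4r_t(x). \tag{5}$$

If $r_t\equiv1$, then $|S_t|=1$. Otherwise every center has $r_t(z)<1$, and by maximality the closed ball of radius $r_t(z)$ around it has mass at least $t\,r_t(z)^{-2\nu}$. For $f=\sum_z\alpha_zr_t(z)^\nu\chi_{z,r_t(z)}$ we then have $\|f\|_\mu^2\ge t|\alpha|^2$ and $\|f\|^2\le C|\alpha|^2$. Thus $\lambda_{|S_t|}(\mu)\ge t/C$, and
$$|S_t|\le CD_\mu(t)\quad\text{unless }r_t\equiv1. \tag{6}$$

*Step 3. An integral bound.* Put $t_i=4^{\nu i}$, and let $I$ be the first index with $r_{t_I}\equiv1$. Define $\rho_I\equiv1$ and, for $i=I-1,\dots,0$,
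$$\rho_i(x)=\min\Big\{\rho_{i+1}(x),\ \min_{z\in S_{t_i}}\big(r_{t_i}(z)+|x-z|_\infty\big)\Big\}.$$
These functions are 1-Lipschitz, and $\rho_i\le5r_{t_i}$ by (5). For $z\in S_{t_i}$ it follows that $\rho_{i+1}(x)\le10r_{t_i}(z)+|x-z|_\infty$. Therefore
$$\rho_i(x)^{-d}-\rho_{i+1}(x)^{-d}\le\sum_{z\in S_{t_i}}\Big[(r_{t_i}(z)+|x-z|_\infty)^{-d}-(10r_{t_i}(z)+|x-z|_\infty)^{-d}\Big].$$
Each bracket decays like $|x|_\infty^{-d-1}$. Its integral over $\mathbb R^d$ is finite and, by scaling, depends only on $d$. Summing over $i$ and using (6),
$$\int_{\mathcal X}r_1^{-d}\,dx\le5^d\int_{\mathcal X}\rho_0^{-d}\,dx\le C\Big(1+\sum_{i\ge0}D_\mu(t_i)\Big)\le C(1+\Gamma_\mu(1)). \tag{7}$$

*Step 4. The model.* For each $z\in S_1$, take the dyadic cube that contains $z$ and has side in $(r_1(z)/2,r_1(z)]$. Let $T$ consist of these cubes and their ancestors. By (6), it has at most $k$ leaves. On each $Q\in T$ we have $r_1\le3\ell_Q$, by the Lipschitz property. Hence, by (7),
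$$|T|=\int\sum_{Q\in T}\ell_Q^{-d}\,\mathbb 1_Q\,dx\le2\cdot3^d\int r_1^{-d}\,dx\le n .$$

Given $x$, take $z$ as in (5) with $t=1$. The cube $Q\ni z$ with side in $(r_1(x)/2,r_1(x)]$ belongs to $T$, and $x\in Q^*$. So $\mathcal X$ has a Borel partition $(E_Q)_{Q\in T}$ such that $E_Q\subset Q^*$ and $\ell_Q\le r_1$ on $E_Q$. By (4), $\sum_Q\ell_Q^{2\nu}\mu(E_Q)\le k$. Let $b_Q$ be $\ell_Q^{2\nu}\mu(E_Q)$ rounded up to a multiple of $k/n$. Then $\sum_Qb_Q\le2k$ and $\|f\|_\mu\le\|f\|_{\mathsf M}$. ∎

### A.3 Proof of Lemma 6

Some residue class of generations modulo $m$ contains at most $n/m$ nodes. Mark these nodes and the leaves, and let $\mathcal K_0=\{f:\pi_Rf=0\text{ for all marked }R\}$. Its codimension is at most $C(k+n/m)$.

From any $Q\in T$, a path $Q=Q_0\supset\dots\supset Q_j$ reaches a marked node in $j<m$ steps. For $f\in\mathcal K_0$ with $\|f\|\le1$,
$$\pi_Qf=\sum_{i<j}(\pi_{Q_i}-\pi_{Q_{i+1}})f .$$
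By Lemma 3(a), the $i$th term is bounded by $C2^{-i\nu}\ell_Q^\nu$ on $Q_{i+1}$. Being a polynomial of degree at most $q$, it is bounded by $C2^{-i(\nu-q)}\ell_Q^\nu$ on $Q^*$. Adding $f-\pi_Qf$ proves the first bound.

The set $Q^*$ is the closure of a union of at most $17^d$ cubes $R$ of side $\ell_Q$. Since $Z$ is continuous,
$$\|Z\|_R\le\|\pi_RZ\|_R+\sum_{j\ge1}\max_{R'}\|(\pi_{R'}-\pi_{\mathrm{parent}(R')})Z\|_{R'},$$
where $R'$ ranges over the $2^{jd}$ descendants of $R$ that lie $j$ generations below it. The standard deviation of any $\theta(Z)$ is the norm of $\theta$ restricted to $\mathcal K_0$. The values of the polynomials above therefore have standard deviations at most $Cm\ell_Q^\nu$ for the first term, and at most $C2^{-j\nu}\ell_Q^\nu$ for the $j$th term of the sum.

The supremum of such a polynomial on its cube is at most a constant times its maximum on a grid of bounded cardinality. For $M$ centered Gaussian variables, $\mathbb E\max_i\zeta_i^2\le C\log(2M)\max_i\mathbb E\zeta_i^2$. Consequently,
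$$(\mathbb E\|Z\|_R^2)^{1/2}\le C\ell_Q^\nu\Big(m+\sum_{j\ge1}2^{-j\nu}\sqrt j\Big)\le Cm\ell_Q^\nu .\qquad∎$$

### A.4 Proof of Lemma 7

By $(G_1)$, the set $\Pi U$ is covered by $e^{CP}$ balls of radius $\epsilon$. The unit ball of $\mathcal K_0^\perp$ is covered by $(3/\epsilon)^{P/4}$ such balls. Hence $U$ has a $4\epsilon$-net $U_0\subset U$ with at most $(C/\epsilon)^{P/4}$ elements.

Let $U_1$ be the set of differences of elements of $U$ that have norm at most $4\epsilon$. Splitting along $\mathcal K_0$ and $\mathcal K_0^\perp$ gives $w(U_1)\le2\epsilon\sqrt P+4\epsilon\sqrt{P/4}$. By $(G_2)$ with $t=\sqrt{P/\epsilon}$, we have $\sup_{U_1}|A\theta|\le C\sqrt{\epsilon P}$, except with probability $2e^{-P/\epsilon}\le2\epsilon^P$.

When this bound holds, a zero of $A$ in $U$ forces $|A\theta_0|\le C\sqrt{\epsilon P}$ for some $\theta_0\in U_0$. Each $A\theta_0$ is standard Gaussian in $\mathbb R^P$. Bounding its density shows that it lies in this ball with probability at most $(C\epsilon)^{P/2}$. A union bound over $U_0$ completes the proof. ∎

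### A.5 Proof of Theorem 1

*Step 1. The event.* Fix a model $\mathsf M$ of type $(k,n)$ with $k\le c_0P$, and apply Lemma 6 with $m=\lceil n/(c_0P)\rceil$. For a small enough constant $c_0$, the codimension is at most $P/4$. Moreover $w(\Pi\Theta_{\mathsf M})\le C_1m\sqrt k$. Put
$$\epsilon=c_1e^{-C_2n/P},\qquad \tau=\frac{C_1m}{\epsilon}\sqrt{\frac kP},\qquad U_{\mathsf M}=\{\theta\in\tau^{-1}\Theta_{\mathsf M}:\|\theta\|=1\}.$$
Lemma 7 applies to $U_{\mathsf M}$. Take $c_1$ small and $C_2$ large, so that $(C\epsilon)^{P/4}$ times the number of models of type $(k,n)$ is at most $e^{-P-2n}$. Since $\sum_nne^{-2n}<1$, with probability at least $1-e^{-P}$ the kernel of $A$ misses all the sets $U_{\mathsf M}$, for all these types.

*Step 2. Duality.* Work on this event, and let $P\ge C(1+D_\mu(1))$. Lemma 5 gives a model that dominates $\mu$, with $k\le C'(1+D_\mu(1))\le c_0P$ and $n\le C'(1+\Gamma_\mu(1))$.

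Suppose that some $f$ with $\|f\|\le1$ is at distance more than $\tau$ from $\mathcal G_P$ in $L_2(\mu)$. Let $v$ be the residual of its projection, normalized in $L_2(\mu)$, and put $d\theta=v\,d\mu$. Then $A\theta=0$ and $\|\theta\|\ge\theta(f)>\tau$. Also $|\theta(g)|\le\|g\|_\mu\le\|g\|_{\mathsf M}$ for every continuous $g$. So $\theta/\|\theta\|\in U_{\mathsf M}$, a contradiction.

Since $m\le e^{n/(c_0P)}$, we conclude that $\mathcal E(\mathcal G_P,\mu)\le\tau^2\le C(k/P)e^{Cn/P}$. ∎

### A.6 Proof of Theorem 2

For a dyadic cube $Q$ with center $y$, let $h=\ell_Q/(4q+4)$ and $y_l=y+(lh,0,\dots,0)$. Define
$$u_Q=\ell_Q^{-\nu}\sum_{l=0}^{q+1}(-1)^l\binom{q+1}{l}\delta_{y_l},\qquad \mu_Q=\ell_Q^{-2\nu}\sum_{l=0}^{q+1}\delta_{y_l},\qquad f_Q=\ell_Q^\nu\chi_{y,h/2}.$$
Then $|u_Q(g)|\le C\|g\|_{\mu_Q}$. Since $u_Q$ annihilates the polynomials of degree at most $q$, Lemma 3(a) gives $\|u_Q\|\le C$. For disjoint cubes $Q_i$, we have $u_{Q_i}(f_{Q_j})=\mathbb 1_{i=j}$. Lemma 3(b) and duality then give
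$$\Big\|\sum_i\alpha_if_{Q_i}\Big\|\le C|\alpha|,\qquad\Big\|\sum_i\alpha_iu_{Q_i}\Big\|\ge c|\alpha|. \tag{8}$$

*Step 1. A sparse measure that the features barely see.* Let $\delta\in(0,1]$ and $R=\lceil(C_3/\delta)^{2P/k}\rceil$. Take $kR$ disjoint dyadic cubes $Q_i\subset[1/2,1]^d$ with a common side of at least $(kR)^{-1/d}/4$, and split them into $k$ groups of $R$. Put $v_i=Au_{Q_i}$. We have $\mathbb E e^{c|v_i|^2}\le2^{P/2}$. By the inequalities of Jensen and Markov, the average of the $|v_i|^2$ is at most $CP$ with probability at least $1-e^{-P}$.

Consider the $(2R)^k$ vectors $\gamma$ that have exactly one nonzero entry in each group, equal to $\pm k^{-1/2}$. The average of $|\sum_i\gamma_iv_i|^2$ over these vectors equals the average of the $|v_i|^2$. At least half of the sums $\sum_i\gamma_iv_i$ thus lie in a ball of radius $C\sqrt P$. Cover this ball by $(C/\delta)^P$ sets of diameter $\delta\sqrt P$. For $C_3$ large,
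$$\tfrac12(2R)^k(\delta/C)^P>2^k(2R)^{k/2}.$$
The right-hand side bounds the number of vectors that differ from a given one in at most $k/2$ groups. So two vectors that differ in more than $k/2$ groups have their sums in the same set. Their difference $\alpha$ has at most $2k$ nonzero entries, and $\theta_0=\sum_i\alpha_iu_{Q_i}$ satisfies
$$1\le|\alpha|\le2,\qquad|A\theta_0|\le\delta\sqrt P. \tag{9}$$

*Step 2. Exact cancellation.* Put $Q_i'=[2^{-i-1},2^{-i})^d$ for $1\le i\le16P$. By (8), the matrix $(u_{Q_i'}(\psi_p))_{i,p}$ has independent Gaussian columns with covariance at least $cI$. By $(G_3)$ with $t=2\sqrt P$, its least singular value is at least $c\sqrt P$ with probability at least $1-e^{-P}$. There is then $\alpha'$ with $|\alpha'|\le C\delta$ such that $\theta=\theta_0+\sum_i\alpha_i'u_{Q_i'}$ satisfies $A\theta=0$.

*Step 3. The design.* Choose $\delta=e^{-n/(2P)}$ and $\omega=(k/P)^\kappa$, and put
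$$\mu=\mu_0+\mu_1,\qquad\mu_0=\frac{\omega}{\delta^2}\sum_{i:\,\alpha_i\ne0}\mu_{Q_i},\qquad\mu_1=\omega\sum_{i\le16P}\mu_{Q_i'} .$$
By Cauchy–Schwarz, $|\theta(g)|\le C\delta\omega^{-1/2}\|g\|_\mu$. The function $f=\sum_i\alpha_if_{Q_i}$ has $\|f\|\le C$, and $\theta(f-g)=|\alpha|^2\ge1$ for every $g\in\mathcal G_P$. Therefore
$$\mathcal E(\mathcal G_P,\mu)\ge c\,\omega/\delta^2=c\,(k/P)^\kappa e^{n/P}.$$

*Step 4. Its effective dimension and information gain.* The measure $\mu_0$ has at most $Ck$ atoms, so $\Sigma_{\mu_0}$ has rank at most $Ck$ and $D_{\mu_0}(1)\le Ck$. Its mass is at most $Ck\delta^{-2}(kR)^{2\nu/d}$. Lemma 3(c) with $E=\mathcal X$ gives
$$\lambda_j(\mu_0)\le C\delta^{-2}R^{2\nu/d}(k/j)^{1+2\nu/d}.$$
Summing over $j\le Ck$, we get $\Gamma_{\mu_0}(1)\le Ck(1+\log R+\log(1/\delta))\le Cn$.

For $\mu_1$, apply Lemma 6 and (2) to the tree $\{[0,2^{-i})^d:1\le i\le16P\}\cup\{\mathcal X\}$, which has one leaf. For every $m$,
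$$D_{\mu_1}(t)\le C\big(1+P/m+\omega Pa_m^2/t\big).$$
The numbers $a_m$ are bounded if $\nu$ is not an integer, and $a_m=m$ otherwise. In both cases, the choice $m=\lceil t^{1/3}P/k\rceil$ gives $D_{\mu_1}(t)\le C(1+kt^{-1/3})$ for $t\ge1$. We also have $D_{\mu_1}(t)\le C\mu_1(\mathcal X)/t\le e^{CP}/t$. Integrating the smaller of the two bounds against $dt/t$ yields $\Gamma_{\mu_1}(1)\le CP$.

By subadditivity, $D_\mu(1)\le Ck$ and $\Gamma_\mu(1)\le Cn$. Finally, replace $(\mu,1)$ by $(\mu/\mu(\mathcal X),1/\mu(\mathcal X))$. ∎

### A.7 Proof of Corollary 8

Put $\tau=\log(eb/a)\ge1$. We have $L(a,b)\ge a$ and $b/\tau\le L(a,b)\le2b/\tau$. Let $C$ be a constant valid in Theorems 1 and 2, and let $C'$ be much larger.

If $P\ge C'L(a,b)$, Theorem 1 applies and gives
$$\mathcal E/\lambda\le(2C/C')\,\tau\,e^{1-\tau+C\tau/C'}\le1.$$

If $P\le L(a,b)/C'$, apply Theorem 2 with $k=\min(P,\lfloor a/C\rfloor)$ and $n=\lfloor b/C\rfloor$. Since $b/P\ge C'\tau/2$, we have $n/P\ge C'\tau/(4C)$ and $k/P\ge e^{-\tau}$. Hence $\mathcal E/\lambda\ge c\exp(-3\tau+C'\tau/(4C))>1$. ∎

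### A.8 Proof of Corollary 9

(a) Put $k=\lfloor c_bP\rfloor\ge1$, $\lambda=\phi(k)$ and $\Delta=\log(\phi(k/e)/\phi(k))>1$. For $j>k$, the slope condition gives $\phi(j)\le\lambda(k/j)^b$. For $j\le k$, concavity gives $\log(\phi(j)/\lambda)\le\Delta(1+\log(k/j))$. Hence
$$D_\mu(\lambda)\le\frac{kb}{b-1},\qquad\Gamma_\mu(\lambda)\le3k\Delta+\frac k{b-1}.$$
For $c_b$ small enough, Theorem 1 yields $\mathcal E(\mathcal G_P,\mu)\le\lambda e^\Delta=\phi(k/e)$.

(b) By the Hahn–Banach theorem, $\inf_{g\in\mathcal G_P}\|f-g\|_E=\theta(f)$ for a signed measure $\theta$ on $E$ that has total variation at most $1$ and annihilates $\mathcal G_P$. Let $\mu$ be its variation measure. Then $\theta(f)\le\inf_{g\in\mathcal G_P}\|f-g\|_\mu$, and Lemma 3(c) and part (a) apply. Bounded values of $P$ are covered by taking $g=0$. ∎

### A.9 Proof of Proposition 10

Let $\delta\le1/2$ and $M>(3/\delta)^{\dim V}$. Restrict to $V$ the functionals $u_{Q_i'}$, $i\le M$, defined as in Section A.6. Their absolutely convex hull is the unit ball of a norm on their span. By comparison of volumes, two of them, with indices $a\ne b$, are within distance $\delta$ in this norm. So some $\theta=\sum_i\alpha_iu_{Q_i'}$ annihilates $V$ and satisfies
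$$\alpha_a\ge\tfrac12,\qquad\sum_i|\alpha_i|\le3,\qquad\sum_{i\ne a,b}|\alpha_i|\le\delta .$$

Put $\mu=\delta^{-1}\sum_i|\alpha_i|\mu_{Q_i'}$. Then $|\theta(g)|\le C\sqrt\delta\|g\|_\mu$, and testing with $f_{Q_a'}$ gives $\mathcal E(V,\mu)\ge c/\delta$. The terms $a$ and $b$ contribute at most $2q+4$ to $D_\mu(1)$. The others contribute at most $C$, by (2) and Lemma 6 applied to the one-leaf tree of depth $M$ with $m=M$. Let $\delta\to0$. ∎

### A.10 Proof of Theorem 11

Put $n=\lfloor c_1\varepsilon^2P\rfloor$. If $n=0$, the first claim is vacuous for $C$ large. For a model of type $(n,n)$, let $U=\{\theta\in\Theta_{\mathsf M}:\|\theta\|\le1\}$. Lemma 6 with $m=1$ gives
$$w(U)\le\mathbb E\|H\|+\mathbb E\|Z\|_{\mathsf M}\le C\sqrt n .$$
Apply $(G_2)$ with $t=c_2\varepsilon\sqrt P$ to all these models, choosing first $c_2$ and then $c_1$ small. With probability at least $1-2e^{-c\varepsilon^2P}$, we have $\big||A\theta|^2/P-\|\theta\|^2\big|\le\varepsilon$ on all the sets $U$.

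The design $\mu=\lambda^{-1}\sum_i\delta_{x_i}$ has $\Gamma_\mu(1)=\log\det(I+K/\lambda)$. By Lemma 5, it is dominated by one of these models. If $a^\top(K+\lambda I)a=1$, then $\theta=\sum_ia_i\delta_{x_i}$ satisfies $\|\theta\|\le1$ and $|\theta(f)|\le\sqrt\lambda\,|a|\,\|f\|_\mu\le\|f\|_\mu$. Thus $\theta\in U$ and $|a^\top(\widehat K-K)a|\le\varepsilon$, which is (3).

For the converse, use Step 1 of Section A.6 with $k=1$ and a small constant $\delta$. Write $\theta_0=\sum_ia_i\delta_{x_i}$, which has at most $2q+4$ atoms. Put $\lambda=\delta^2/|a|^2\ge e^{-CP}$, so that $\log\det(I+K/\lambda)\le CP$. By (8) and (9), $a^\top Ka\ge c$, while $a^\top(\widehat K+\lambda I)a\le2\delta^2<c/2$. ∎

### A.11 Proof of Corollary 12

Part (a) follows from Corollary 9 and the bias–variance decomposition of an orthogonal projection of rank at most $P$.

For (b), put $F=(f^\star(x_i))_i$ and $S=\widehat K(\widehat K+\lambda I)^{-1}$. The vector of errors is $(S-I)F+S\eta$. By (3) with $\varepsilon=1/2$,
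$$|(I-S)F|^2\le\lambda F^\top(\widehat K+\lambda I)^{-1}F\le2\lambda F^\top(K+\lambda I)^{-1}F\le2\lambda\|f^\star\|^2 .$$
Apply Theorem 1 of Abbasi-Yadkori et al. (2011) conditionally on the features. It states that, with probability at least $1-\delta$, for all $N$,
$$\eta^\top S\eta\le\sigma^2\big(\log\det(I+\widehat K/\lambda)+2\log(1/\delta)\big).$$
Since $\widehat K$ has rank at most $P$, (3) bounds this log-determinant by $P\log(3/2)+\log\det(I+K/\lambda)\le P$. Conclude with $|S\eta|^2\le\eta^\top S\eta$. ∎
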